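# Trace Distances and the Curse of Dimensionality: the Exact Frontier through an Operator Isoperimetric Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trace distance compares two probability measures through the Schatten 1-norm of the difference of their operator-valued mean embeddings. This family contains the kernel trace distance, every Maximum Mean Discrepancy (MMD), and the histogram approximations of optimal transport. We determine how far it extends towards the Wasserstein distance, in every dimension $d\ge3$ and up to universal constants. For the uniform measure on the cube, a trace distance dominated by the Wasserstein distance can converge as slowly as a nonincreasing sequence $(\rho_N)$ if and only if $\sum_N N^{1/d-1}\rho_N\lesssim d$. On a grid of side $n$, the best trace distance approximates the Wasserstein distance within a factor of order $d\log n$. The best kernel trace distance achieves $d\sqrt n$, against $n^{d/2}$ for MMD. The main tool is a matrix-valued version of the edge-isoperimetric inequality of Bollobás and Leader, with a constant independent of the dimension and of the matrix size.

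## 1 INTRODUCTION

Choosing a distance between distributions means trading discriminative power against sample complexity. The Wasserstein-1 distance tests all Lipschitz functions, and an empirical measure on $N$ points approaches the uniform measure on $[0,1]^d$ only at rate $N^{-1/d}$. An MMD tests a much smaller class and converges at rate $N^{-1/2}$.

Castellanos et al. (2025) asked how far the test class can be enlarged before the curse of dimensionality appears. Starting from the RKHS density operators of Bach (2022), they introduced the kernel trace distance $d_{KT}$. They placed it between an MMD and a Wasserstein distance, and bounded its convergence rate under eigenvalue decay assumptions. This leaves open where the family ends. Could well-chosen operator features reproduce the Wasserstein distance, or at least come closer to it than commuting features do?

We answer this for all feature maps at once, with no spectral assumption. Let $\lambda$ be the uniform measure on $[0,1]^d$, $d\geq3$, and let $\lambda_N$ be its empirical measure. Every trace distance $d_\Phi$ bounded by the Wasserstein distance $W$ satisfies
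$$\sum_{N\ge1}\frac1N\,\frac{\mathbf E\,d_\Phi(\lambda_N,\lambda)}{\mathbf E\,W(\lambda_N,\lambda)}\le C, \tag{1}$$
where $C$ is universal. So a trace distance can be comparable to $W$ at only a bounded number of dyadic sample sizes, however large $d$ is. Conversely, this is the only obstruction to slow convergence.

**Related works.** Trace norms of covariance differences were used for generative modelling by Mroueh et al. (2017). Approximating an average of density operators by sampling is the covering problem of quantum information theory (Ahlswede and Winter, 2002).

Diagonal features correspond to embeddings of $W$ into $L_1$. On a grid of side $n$, trees give distortion $O(d\log n)$ (Charikar, 2002; Indyk and Thaper, 2003). Lower bounds were proved by Khot and Naor (2006) for $n=2$, and by Naor and Schechtman (2007) and Gartland and Ostrovskii (2026) for $d=2$.

The closest work is that of Gartland et al. (2026). They obtain the sharp bound $\Omega(d\log n)$ for $L_1$ from a scalar multiscale inequality for random measures, which is a precursor of (1). Their proof reduces to indicator functions of sets. No such reduction is available in the trace class, which does not embed into $L_1$ (see Naor et al., 2017).

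Our isoperimetric inequality extends that of Bollobás and Leader (1991), written in the Lorentz form of Alvino (1977). Its proof adapts three known ideas:

- truncation (Maz'ya, 2011);
- passage from the trace norm to the Hilbert–Schmidt norm by square roots (Powers and Størmer, 1970; Ricard, 2015);
- damping each scale by a directional majorant of much finer scales (Bourgain and Brezis, 2003).

**Contributions.**

(i) We characterise how slowly a trace distance with a given Lipschitz constant can converge. The result is uniform in the dimension and covers all sample sizes, including $N\le 2^d$ (Theorem 4.1).

(ii) We find the best approximation of $W$ by a kernel trace distance, and by an arbitrary trace distance, jointly in $d$ and $n$. A mixture of Gaussian kernels and a diagonal term is optimal in the first case (Theorem 3.1).

(iii) We prove a matrix-valued isoperimetric inequality with a universal constant (Theorem 4.2).

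**Organisation of the paper.** Section 2 gives the background and definitions. Section 3 compares trace distances with $W$, and Section 4 treats convergence rates. Complete proofs are in Appendix A.

## 2 Trace Distances

**Assumption 0.** Throughout, $d\ge3$. The space $\mathcal X$ is the cube $[0,1]^d$ or the grid $\mathcal X_n=\{0,\dots,n-1\}^d$ with $n\geq 2$, and $\lambda$ is its uniform probability measure.

The letter $C$ and the symbols $\lesssim,\asymp$ refer to universal constants. We write $\|\cdot\|_p$ for Schatten norms and $|\cdot|_p$ for the norms of $\mathbb R^d$. The Wasserstein-1 distance with cost $|x-y|_p$ is $W^{(p)}$, and $W=W^{(1)}$.

### 2.1 Background

Inequalities between Hermitian matrices are in the positive semidefinite order. The function
$$h(X)=\operatorname{Tr}X_+=\max_{0\le P\le I}\operatorname{Tr}PX$$
is monotone, convex and subadditive.

**Relative entropy.** For positive definite $P,Q$, let $\mathrm{KL}(P|Q)=\operatorname{Tr}P(\log P-\log Q)$. It is jointly convex (Watrous, 2018). Klein's inequality and a theorem of Hiai and Petz (1991) give
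$$\operatorname{Tr}(P-Q)\le \mathrm{KL}(P|Q)\le\operatorname{Tr}P\log(P^{1/2}Q^{-1}P^{1/2}). \tag{2}$$
When $\operatorname{Tr}P=\operatorname{Tr}Q$, the formula of Frenkel (2023), in the form of Hirche and Tomamichel (2024), reads
$$\mathrm{KL}(P|Q)=\int_1^\infty\Big(\frac{h(P-\gamma Q)}{\gamma}+\frac{h(Q-\gamma P)}{\gamma^2}\Big)d\gamma. \tag{3}$$

**Karcher mean.** The Karcher mean of positive definite $A_1,\dots,A_d$ is the unique positive definite solution $\Lambda$ of
$$\sum_i\log(\Lambda^{-1/2}A_i\Lambda^{-1/2})=0. \tag{4}$$
It commutes with inversion and with invertible congruences, and it is monotone in each argument (Lawson and Lim, 2011).

### 2.2 Definition

**Definition 2.1.** Let $\Phi$ be a continuous map from $\mathcal X$ to the self-adjoint trace-class operators on a separable Hilbert space. Its *trace distance* is the pseudometric
$$d_\Phi(\mu,\nu)=\Big\|\int\Phi\,d\mu-\int\Phi\,d\nu\Big\|_1.$$
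We set $\operatorname{Lip}(\Phi)=\sup_{x\ne y}\|\Phi(x)-\Phi(y)\|_1/|x-y|_1$. This is the least $\ell$ such that $d_\Phi\le\ell\,W$.

Thus $d_\Phi$ is the integral probability metric of the functions $x\mapsto\operatorname{Tr}U\Phi(x)$ with $\|U\|_\infty\le1$. If $\varphi$ is a feature map of a kernel $k$, the main examples are as follows.

- $\Phi=\varphi\varphi^*$ with $k(x,x)=1$ gives the kernel trace distance $d_{KT}$.
- $\Phi=\frac12(\varphi e^*+e\varphi^*)$, with $e$ a unit vector orthogonal to all features, gives the MMD.
- Diagonal $\Phi$ give $\ell_1$ distances between weighted histograms.

Direct sums show that the family is closed under addition.

## 3 Discriminative properties

The *distortion* of a distance $\mathsf d$ with respect to $W^{(p)}$ is the least $\Delta$ such that $(\ell/\Delta)W^{(p)}\le\mathsf d\le\ell\,W^{(p)}$ for some $\ell>0$.

**Theorem 3.1.** *Let $1\le p\le2$. On probability measures over $\mathcal X_n$, the least distortion with respect to $W^{(p)}$ is, up to universal constants:*

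*(i) $d^{1/p}\sqrt n$ among kernel trace distances;*

*(ii) $d^{1/p}\log n$ among all trace distances.*

*The lower bound in (ii) also holds for $\|F(\mu)-F(\nu)\|_1$, where $F$ is any map into the trace class, linear or not.*

The proof is in Appendix A.3. With $J=\lceil\log_2n\rceil$ and $\omega_j=2^j/(2^{J+1}-1)$, an optimal kernel in (i) is
$$k(x,y)=\omega_0\mathbf 1_{x=y}+\sum_{j=1}^J\omega_j\exp\Big(-\frac{|x-y|_2^2}{8\cdot4^j}\Big). \tag{5}$$

For comparison, a standard argument shows that the least distortion of an MMD is of order $n^{d/2}$. John's theorem gives the upper bound. For the lower bound, take $m\asymp n^d$ disjoint edges $\{x_a,y_a\}$. Every sum $\sum_a\pm(\delta_{x_a}-\delta_{y_a})$ has transport norm $m$, while its average Hilbert norm is at most $\ell\sqrt m$.

Passing from the Schatten 2-norm to the 1-norm therefore removes the exponential dependence on $d$. Passing from rank-one to general features then replaces $\sqrt n$ by $\log n$. Diagonal features already attain this last bound.

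## 4 Statistical Properties

### 4.1 Convergence rate

Let $R_N(\Phi)=\mathbf E\,d_\Phi(\lambda_N,\lambda)$, where $\lambda_N$ is the empirical measure of $N$ independent samples from $\lambda$. The following is our main theorem.

**Theorem 4.1.** *Let $\mathcal X=[0,1]^d$.*

*(i) Every $\Phi$ satisfies*
$$\frac1d\sum_{N\ge1}N^{\frac1d-1}R_N(\Phi)\lesssim\operatorname{Lip}(\Phi).$$

*(ii) Let $\rho_N\geq0$ be nonincreasing, with $\sum_N N^{1/d-1}\rho_N<\infty$. There is a nonnegative diagonal $\Phi$ such that $R_N(\Phi)\ge\rho_N$ for all $N$ and*
$$\operatorname{Lip}(\Phi)\lesssim\frac1d\sum_{N\ge1}N^{\frac1d-1}\rho_N .$$

The proof is in Appendix A.2. Since $W(\lambda_N,\lambda)\gtrsim dN^{-1/d}$ (Lemma A.8), part (i) gives (1).

For example, a trace distance with Lipschitz features can converge as slowly as $N^{-1/d}(\log N)^{-\alpha}$ if and only if $\alpha>1$. The condition $d\geq3$ is necessary, because $R_N(\Phi)\ge c_\Phi N^{-1/2}$ for every nonconstant $\Phi$. The theorem also fails for general Banach-valued features, as $W$ itself shows.

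### 4.2 An operator isoperimetric inequality

Let $n=2^L$, and let $\mathbb E$ denote the average over $\mathcal X_n$. For $\Phi$ with values in Hermitian matrices, write $\nabla_e\Phi$ for its increment along a grid edge $e$. Set
$$V_i=n^{1-d}\sum_{e\text{ in direction }i}\|\nabla_e\Phi\|_1,\qquad V=\frac1d\sum_{i=1}^dV_i .$$
We measure the concentration of $\Phi$ by
$$K(\Phi;a,b)=\sup\big|\mathbb E\operatorname{Tr}(u\Phi v^*)\big| .$$
The supremum is over *admissible* pairs. These are functions $u,v$ whose values are contractions, possibly rectangular, with $\mathbb E\,u^*u\le aI$ and $\mathbb E\,v^*v\le bI$.

**Theorem 4.2.** *If $\mathbb E\Phi=0$, then*
$$\int_0^1K(\Phi;t,t)\,t^{-1/d}\,\frac{dt}{t}\lesssim\sum_{i=1}^dV_i .$$

For scalar $\Phi$, $K(\Phi;t,t)$ is the integral over $[0,t]$ of the decreasing rearrangement of $|\Phi|$. For a set of measure $a\le\frac12$, the theorem bounds the perimeter below by a constant times $da(a^{-1/d}-1)$. This is the Bollobás–Leader profile up to a constant.

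For matrices, the theorem says much more than the scalar inequality applied to $\|\Phi\|_1$. An admissible $u$ can have norm one at every point even when $a$ is tiny, provided it acts on different subspaces at different points.

*Sketch of proof.* For $t\ge2^{-d}$, a Karcher mean gives a positive majorant of $\pm\Phi$ with small entropy. For smaller $t$, we let $a$ and $b$ vary separately and prove two estimates in opposite directions. The first bounds the concentration of $\Phi$ at one scale by that of its one-dimensional oscillations. The second bounds the sum of these oscillation terms over all scales by the total variation, plus a small multiple of the quantity we are estimating. See Appendix A.1.

## 5 Conclusion

We determined how close trace distances can come to the Wasserstein distance, both in distortion and in convergence rate. In both senses, commuting features are optimal up to universal constants. Rank-one features lose a factor $\sqrt n/\log n$ in distortion. Two questions remain open: the exact analogue of Theorem 4.1 for rank-one features, and its exact analogue for the Euclidean cost when $N\le2^d$.

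## References

- R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 2002.
- A. Alvino. Sulla diseguaglianza di Sobolev in spazi di Lorentz. *Boll. Un. Mat. Ital.*, 1977.
- K. Audenaert, M. Nussbaum, A. Szkoła, F. Verstraete. Asymptotic error rates in quantum hypothesis testing. *Comm. Math. Phys.*, 2008.
- F. Bach. Information theory with kernel methods. *IEEE Trans. Inf. Theory*, 2022.
- Y. Benyamini, J. Lindenstrauss. *Geometric Nonlinear Functional Analysis*. AMS, 2000.
- B. Bollobás, I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica*, 1991.
- J. Bourgain, H. Brezis. On the equation div $Y=f$ and application to control of phases. *J. Amer. Math. Soc.*, 2003.
- A. Castellanos, A. Korba, P. Mozharovskyi, H. Janati. Kernel trace distance: quantum statistical metric between measures through RKHS density operators. arXiv:2507.06055, 2025.
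- M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
- R. Chen, J. Tropp. Subadditivity of matrix $\varphi$-entropy and concentration of random matrices. *Electron. J. Probab.*, 2014.
- P. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. *Quantum*, 2023.
- C. Gartland, M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852, 2026.
- C. Gartland, M. Ostrovskii, Y. Rabani, R. Young. $L_1$-distortion of earth mover distances and transportation cost spaces on high dimensional grids. arXiv:2602.19434, 2026.
- F. Hiai, D. Petz. The proper formula for relative entropy and its asymptotics in quantum probability. *Comm. Math. Phys.*, 1991.
- C. Hirche, M. Tomamichel. Quantum Rényi and $f$-divergences from integral representations. *Comm. Math. Phys.*, 2024.
- P. Indyk, N. Thaper. Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*, 2003.
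- S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.
- J. Lawson, Y. Lim. Monotonic properties of the least squares mean. *Math. Ann.*, 2011.
- V. Maz'ya. *Sobolev Spaces*, 2nd ed. Springer, 2011.
- Y. Mroueh, T. Sercu, V. Goel. McGan: mean and covariance feature matching GAN. *ICML*, 2017.
- A. Naor, G. Pisier, G. Schechtman. Impossibility of dimension reduction in the nuclear norm. arXiv:1710.08896, 2017.
- A. Naor, G. Schechtman. Planar earthmover is not in $L_1$. *SIAM J. Comput.*, 2007.
- R. Powers, E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 1970.
- É. Ricard. Hölder estimates for the noncommutative Mazur maps. *Arch. Math.*, 2015.
- J. Watrous. *The Theory of Quantum Information*. Cambridge University Press, 2018.

## A PROOFS

### A.1 Isoperimetric inequality (proofs of subsection 4.2)

Here $n=2^L$ and $\mathbb E\Phi=0$. Let $\mathbb E^i_j$ average over the dyadic segments of $n2^{-j}$ points in direction $i$. It is the identity for $j\ge L$. The product $\mathbb E_j=\prod_i\mathbb E^i_j$ averages over the dyadic cubes of level $j$. We write $\|S\|_{L^2}^2=\mathbb E\|S\|_2^2$.

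Telescoping along a segment, and then over the coordinates, gives
$$\mathbb E\|\Phi-\mathbb E^i_j\Phi\|_1\le2^{-j}V_i,\qquad\mathbb E\|\Phi\|_1\le dV. \tag{6}$$

On Hermitian functions, $K(\Psi;a,b)$ is a seminorm in $\Psi$, bounded by $\mathbb E\|\Psi\|_1$. It is symmetric and nondecreasing in $a$ and $b$, and constant in $a$ for $a\ge1$. It is also invariant under permutations of the grid. Since $\mathbb E^i_j$ is an average of permutations,
$$K(\Phi-\mathbb E^i_j\Phi;a,b)\le2K(\Phi;a,b). \tag{7}$$

#### A.1.1 Large sets

**Lemma A.1.** $\int_0^1K(\Phi;t,t)\,dt/t\le5dV$.

*Proof.* Fix $\varepsilon>0$ and put $\varepsilon'=\varepsilon\operatorname{Tr}I$. Define
$$A_i(x)=\mathbb E^i_0|\Phi|(x)+\sum_e|\nabla_e\Phi|+\varepsilon I,$$
where $e$ runs over the edges of the line through $x$ in direction $i$. Then $A_i$ does not depend on $x_i$, and
$$\pm\Phi\le A_i-\varepsilon I,\qquad\mathbb E\operatorname{Tr}A_i=\mathbb E\|\Phi\|_1+V_i+\varepsilon'.$$

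Let $\Lambda(x)$ be the Karcher mean of the $A_i(x)$. We claim that $\pm\Phi\le\Lambda$. For $A>0$, the relation $\pm\Phi\le A$ is equivalent to $\Phi A^{-1}\Phi\le A$. If $\Phi(x)$ is invertible, the Karcher mean of the matrices $\Phi A_i^{-1}\Phi$ is $\Phi\Lambda^{-1}\Phi$, so monotonicity proves the claim. Otherwise apply this to $\Phi(x)+sI$ and let $s\to0$.

In particular $\operatorname{Tr}\Lambda\ge\|\Phi\|_1$. From (4) and $\log y\le y-1$ we also get $\Lambda\le\frac1d\sum_iA_i$. Hence $\bar\Lambda=\mathbb E\Lambda$ has trace at most $(d+1)V+\varepsilon'$.

Put $\Lambda_i=\mathbb E_0^1\cdots\mathbb E_0^i\Lambda$ and $\Lambda_0=\Lambda$. Telescoping and joint convexity give the usual tensorisation inequality (Chen and Tropp, 2014):
$$\mathbb E\,\mathrm{KL}(\Lambda|\bar\Lambda)=\sum_i\mathbb E\,\mathrm{KL}(\Lambda_{i-1}|\Lambda_i)\le\sum_i\mathbb E\,\mathrm{KL}(\Lambda|\mathbb E^i_0\Lambda).$$
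Because $A_i$ does not depend on $x_i$, the lower bound in (2) yields
$$\mathbb E\,\mathrm{KL}(\Lambda|\mathbb E^i_0\Lambda)=\mathbb E\,\mathrm{KL}(\Lambda|A_i)-\mathbb E\,\mathrm{KL}(\mathbb E^i_0\Lambda|A_i)\le\mathbb E\,\mathrm{KL}(\Lambda|A_i)+V_i+\varepsilon'.$$
The upper bound in (2), together with (4), gives $\sum_i\mathrm{KL}(\Lambda|A_i)\le0$. Therefore $\mathbb E\,\mathrm{KL}(\Lambda|\bar\Lambda)\le dV+d\varepsilon'$.

Finally, let $u,v$ be admissible for $(t,t)$. Since $\pm\Phi\le\Lambda$, for every $\gamma>0$ we have
$$|\mathbb E\operatorname{Tr}u\Phi v^*|\le\tfrac12\mathbb E\operatorname{Tr}(u^*u+v^*v)\Lambda\le\mathbb E\,h(\Lambda-\gamma\bar\Lambda)+t\gamma\operatorname{Tr}\bar\Lambda .$$
Take $\gamma=t^{-1/2}$ and integrate against $dt/t$. By (3), applied to $\bigoplus_x\Lambda(x)$ and $\bigoplus_x\bar\Lambda$, the integral is at most $2\mathbb E\,\mathrm{KL}(\Lambda|\bar\Lambda)+2\operatorname{Tr}\bar\Lambda$. Let $\varepsilon\to0$. ∎

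#### A.1.2 One scale

The next lemma plays the role of scalar truncation.

**Lemma A.2.** *If $X\le Z$ are Hermitian, then $\|X_+^{1/2}-Z_+^{1/2}\|_2^2\le2(h(Z)-h(X))$.*

*Proof.* Put $A=X_+^{1/2}$ and $B=Z_+^{1/2}$. Then $AB^2A\ge AXA=A^4$, so $\|BA\|_1\ge\operatorname{Tr}A^2$. As in Audenaert et al. (2008), Hölder's inequality gives
$$\|BA\|_1\le\|B^{1/2}\|_4\|B^{1/2}A^{1/2}\|_2\|A^{1/2}\|_4\le\tfrac14\operatorname{Tr}B^2+\tfrac12\operatorname{Tr}AB+\tfrac14\operatorname{Tr}A^2 .$$
Thus $2\operatorname{Tr}AB\ge3\operatorname{Tr}A^2-\operatorname{Tr}B^2$, which is the assertion. ∎

**Lemma A.3.** *Let $S$ be Hermitian-valued, $j\ge0$ and $0<\theta\le\frac14$. There is an $L^2$-orthogonal decomposition $S=S_0+S_1$ into Hermitian functions with*
$$S_0^2\le e^{2\sqrt\theta d}\,\mathbb E_jS^2,\qquad\|S_1\|_{L^2}^2\le\frac1{\theta d}\sum_{i=1}^d\sum_{s\ge0}\|S-\mathbb E^i_{j+s}S\|_{L^2}^2 .$$

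*Proof.* Let $P^i_0=\mathbb E^i_j$ and $P^i_s=\mathbb E^i_{j+s}-\mathbb E^i_{j+s-1}$ for $s\geq1$. For $\mathbf s\in\mathbb N_0^d$, put $P_{\mathbf s}=\prod_iP^i_{s_i}$. These are mutually orthogonal projections whose sum is the identity. The double sum in the statement equals $\sum_{\mathbf s}|\mathbf s|_1\|P_{\mathbf s}S\|_{L^2}^2$. So the second bound holds with $S_0=\sum_{|\mathbf s|_1\le\theta d}P_{\mathbf s}S$.

On each cube of level $j$, $S_0$ is the projection of $S$ onto $M$ Walsh functions, where
$$M\le\theta^{-\theta d}\Big(1+\sum_{s\ge1}2^{s-1}\theta^s\Big)^d\le e^{\theta d(2+\log(1/\theta))}\le e^{2\sqrt\theta d}.$$
Walsh functions take the values $\pm1$. The Cauchy–Schwarz and Bessel inequalities therefore give $|S_0\xi|^2\le M\,\mathbb E_j|S\xi|^2$ for every vector $\xi$. ∎

**Lemma A.4.** *There is a universal $C_1\geq 1$ with the following property. Let $j\geq0$, $a,T>0$, $0<b\le2^{-dj}$ and $e^{-3T/8}\le\varepsilon\le1$. Then*
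$$K(\Phi;e^{-T}a,e^{-T}b)\le C_1\varepsilon K(\Phi;a,b)+\frac{C_1}{\varepsilon^3}\Big(1+\frac dT\Big)^3\frac1d\sum_{i=1}^d\sum_{s\ge0}(1+s)^2K(\Phi-\mathbb E^i_{j+s}\Phi;a,b).$$

*Proof.* Put $\Psi_{is}=\Phi-\mathbb E^i_{j+s}\Phi$ and
$$\kappa=2K(\Phi;a,b),\qquad\kappa_{is}=2K(\Psi_{is};a,b),\qquad\mathcal E=\frac1d\sum_{i,s}(1+s)^2\kappa_{is}.$$
Only finitely many $\Psi_{is}$ are nonzero.

*Step 1: duality.* Write $\widehat\Psi=\begin{pmatrix}0&\Psi\\\Psi&0\end{pmatrix}$. For a constant matrix $D=D'\oplus D''\ge0$, write $[D]=a\operatorname{Tr}D'+b\operatorname{Tr}D''$. Lagrange duality gives
$$\min_D\big\{\mathbb E\,h(\widehat\Psi-D)+[D]\big\}=\max\big\{\mathbb E\operatorname{Tr}P\widehat\Psi:\ 0\le P\le I,\ \mathbb EP_{11}\le aI,\ \mathbb EP_{22}\le bI\big\}.$$
There is no duality gap, because $P=0$ satisfies the last two constraints strictly. Writing $P^{1/2}=(u\ \ v)$ shows that the maximum is at most $2K(\Psi;a,b)$.

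Let $X=\widehat\Phi$. We obtain $D_0$ with $\mathbb E\,h(X-D_0)+[D_0]\le\kappa$. Conjugation by $I\oplus(-I)$ fixes each $D$ and changes the sign of $\widehat\Psi$. So we also obtain constants $D_{is}$ and functions $B_{is}\ge0$ with
$$\pm\widehat\Psi_{is}\le D_{is}+B_{is},\qquad[D_{is}]\le\kappa_{is},\qquad\mathbb E\operatorname{Tr}B_{is}\le2\kappa_{is}.$$

*Step 2: truncation.* Choose $\sqrt\theta=\min(\frac12,\frac T{8d})$, $\delta=\varepsilon^2\theta$ and $\delta_s=\delta(1+s)^{-2}$. Define
$$D=2D_0+\sum_{i,s}D_{is}/\delta_s,\qquad S=(X-D)_+^{1/2}.$$
Then
$$\mathbb E\operatorname{Tr}S^2\le\mathbb E\,h(X-D/2)\le\kappa,\qquad e^{-T}[D]\le2e^{-T}\kappa+\frac{d\,\mathcal E}{T\delta}. \tag{8}$$

Fix $i,s$. Put $X'=\mathbb E^i_{j+s}X$ and $Z=X-D+D_{is}+B_{is}$. For both $Y=X$ and $Y=X'$,
$$Y-D\le Z\le(1-4\delta_s)(Y-D)+4\delta_s(Y-D/2)+2B_{is}.$$
By Jensen's inequality, $\mathbb E\,h(X'-D/2)\le\kappa$ as well. Since $4\delta_s\le1$, it follows that
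$$\mathbb E[h(Z)-h(Y-D)]\le4(\delta_s\kappa+\kappa_{is}).$$
The function $(X'-D)_+^{1/2}$ lies in the range of the projection $\mathbb E^i_{j+s}$. Two applications of Lemma A.2 give
$$\|S-\mathbb E^i_{j+s}S\|_{L^2}^2\le\|S-(X'-D)_+^{1/2}\|_{L^2}^2\le32(\delta_s\kappa+\kappa_{is}).$$
Lemma A.3 now provides $S=S_0+S_1$ with
$$S_0^2\le e^{T/4}2^{dj}\,\mathbb ES^2,\qquad\|S_1\|_{L^2}^2\le64\varepsilon^2\kappa+32\,\mathcal E/\theta. \tag{9}$$

*Step 3: testing.* Let $u,v$ be admissible for $(e^{-T}a,e^{-T}b)$. Put $\tilde u=(u\ \ 0)$ and $\tilde v=(0\ \ v)$. Test the inequality $X\le D+S^2$ against $\varepsilon^{1/2}\tilde u+\varepsilon^{-1/2}\tilde v$. This gives
$$\operatorname{Re}\mathbb E\operatorname{Tr}u\Phi v^*\le\varepsilon\,\mathbb E\operatorname{Tr}\tilde u(D+S^2)\tilde u^*+\varepsilon^{-1}\mathbb E\operatorname{Tr}\tilde v(D+S^2)\tilde v^*.$$
The first expectation on the right is at most $e^{-T}[D]+\kappa$. For the second, use $S^2\le2S_0^2+2S_1^2$ and $2^{dj}b\le1$ to get the bound
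$$e^{-T}[D]+2e^{-3T/4}\kappa+2\|S_1\|_{L^2}^2 .$$
Insert (8) and (9), and use $e^{-3T/4}\le\varepsilon^2$ and $1/\theta\le64(1+d/T)^2$. Multiplying $u$ by a phase turns the real part into the modulus. ∎

**Lemma A.5.** *For every $a>0$, $K(\Phi;a,2^{-d})\lesssim V$.*

*Proof.* Let $g(T)=K(\Phi;1,e^{-T})$ and $\Gamma=\sup_{0<T\le d}(T/d)^3g(T)$. By (6), $g\le dV$, so $\Gamma$ is finite. Put $\varepsilon=1/(16C_1)$ and $T_0=\frac{16}3\log(1/\varepsilon)$.

If $T\le\min(T_0,d)$, then $(T/d)^3g(T)\le T_0V$. If $T_0<T\le d$, apply Lemma A.4 with $T/2$ in place of $T$, $j=0$, $a=e^{T/2}$ and $b=e^{-T/2}$. With (6), this gives
$$g(T)\le g(T/2)/16+C(d/T)^3V.$$
Hence $\Gamma\le\Gamma/2+CV$. Now take $T=d\log2$. ∎

#### A.1.3 Summing over scales

For integers $j,l$, write $K_{j,l}(\Psi)=K(\Psi;2^{-dj},2^{-dl})$. For $r\ge0$, define
$$\Theta_r=\sum_{l\ge1}2^lK_{l-r,l}(\Phi).$$
By Cauchy–Schwarz, $K(\Phi;a,b)\le C_\Phi\sqrt b$ with a constant depending on $\Phi$. Since $d\ge3$, it follows that $\sup_r\Theta_r<\infty$.

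**Lemma A.6.** *For every direction $i$ and all integers $r,s\ge0$ and $m\ge1$,*
$$\sum_{l\ge1}2^lK_{l-r,l}(\Phi-\mathbb E^i_{l+s}\Phi)\le5(r+m)2^{-s}V_i+6\cdot2^{-m}\Theta_{r+m}.$$

*Proof.* Put $\Psi_l=\Phi-\mathbb E^i_{l+s}\Phi$. Let $u_l,v_l$ be admissible for $K_{l-r,l}$, and take them to be zero when $l+s\ge L$. Set $q=3(r+m)$. Starting from $Y_l=0$ for large $l$, define
$$w_l=\mathbb E^i_{l+s}(u_l^*u_l+v_l^*v_l),\qquad Y_l=2^q\,\mathbb E^i_{l+s}(Y_{l+q}+w_{l+q}),\qquad Q_l=(I+Y_l)^{-1}.$$
These three functions are constant on the segments of level $l+s$ in direction $i$.

On such a segment, $Y_l$ is the sum of the values of $Y_{l+q}+w_{l+q}$ on its $2^q$ subsegments. Therefore $Y_l\ge Y_{l+q}+w_{l+q}$. The contraction $\Pi_l=I-Q_l$ satisfies
$$\mathbb E\,\Pi_l^2\le\mathbb EY_l\le2\cdot2^{-d(l-r)}\sum_{\nu\ge1}2^{-(d-1)q\nu}\,I\le2^{-d(l+m)}I. \tag{10}$$

The matrix $y=Q_l^{1/2}w_lQ_l^{1/2}$ lies between $0$ and $2I$, so $y\le3y(I+y)^{-1}$. Conjugating by $Q_l^{1/2}$ gives
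$$Q_lw_lQ_l\le3\big(Q_l-(I+Y_l+w_l)^{-1}\big)\le3(Q_l-Q_{l-q}),$$
with the convention $Q_{l-q}=0$ for $l\le q$. The right side telescopes in each residue class modulo $q$. Hence, at every point,
$$\sum_{l\ge1}Q_lw_lQ_l\le3qI. \tag{11}$$

Now decompose
$$\Psi_l=Q_l\Psi_lQ_l+\Pi_l\Psi_l+\Psi_l\Pi_l-\Pi_l\Psi_l\Pi_l .$$

*The first term.* The matrix $\Psi_l(x)$ is a linear combination of the $\nabla_e\Phi$, with $e$ in the segment of $x$ and coefficients in $[-1,1]$. Each such edge satisfies
$$|\operatorname{Tr}u_lQ_l(\nabla_e\Phi)Q_lv_l^*|\le\tfrac12\operatorname{Tr}\big[Q_l(u_l^*u_l+v_l^*v_l)Q_l\,|\nabla_e\Phi|\big].$$
Sum over the $n2^{-l-s}$ points of the segment, on which $Q_l$ is constant. Denoting by $x_e$ the left endpoint of $e$, we get
$$2^l|\mathbb E\operatorname{Tr}u_lQ_l\Psi_lQ_lv_l^*|\le2^{-s-1}n^{1-d}\sum_{e\text{ in direction }i}\operatorname{Tr}\big[(Q_lw_lQ_l)(x_e)\,|\nabla_e\Phi|\big].$$
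By (11), the sum over $l$ is at most $\frac32q2^{-s}V_i$.

*The other three terms.* By (10), the contractions $u_l\Pi_l$ and $v_l\Pi_l$ are admissible with parameter $2^{-d(l+m)}$. By symmetry and monotonicity of $K$, each of the three terms contributes at most $K_{l-r,l+m}(\Psi_l)$. By (7), this is at most $2K_{l-r,l+m}(\Phi)$. Summing with weights $2^l$ gives at most $6\cdot2^{-m}\Theta_{r+m}$. ∎

#### A.1.4 Proof of Theorem 4.2

Fix an integer $c$ with $C_12^{-c/8}\le\frac12$. Apply Lemma A.4 with
$$j=l,\qquad a=2^{-d(l-r)},\qquad b=2^{-dl},\qquad T=cd\log2,\qquad\varepsilon=2^{-9c/8}.$$
The condition $e^{-3T/8}\le\varepsilon$ holds because $d\ge3$. Multiply by $2^{l+c}$ and sum over $l\ge1$. Lemma A.5 bounds the first $c$ terms of $\Theta_r$, so
$$\Theta_r\le CV+\frac12\Theta_r+\frac Cd\sum_{i,s}(1+s)^2\sum_{l\geq1}2^lK_{l-r,l}(\Phi-\mathbb E^i_{l+s}\Phi).$$
Apply Lemma A.6 with $m+s$ in place of $m$:
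$$\Theta_r\lesssim V+\sum_{s\ge0}(1+s)^2\big[(r+m+s)2^{-s}V+2^{-m-s}\Theta_{r+m+s}\big].$$
The finite number $\Theta=\sup_r\Theta_r/(1+r)$ therefore satisfies $\Theta\le Cm(V+2^{-m}\Theta)$. A large universal choice of $m$ gives $\Theta_0\le\Theta\lesssim V$.

By monotonicity of $K$, the part of the integral over $t\le2^{-d}$ is at most $d\,\Theta_0$. On $[2^{-d},1]$ we have $t^{-1/d}\le2$, and Lemma A.1 bounds that part by $10dV$. ∎

### A.2 Convergence rate (proofs of subsection 4.1)

We allow stratified samples in the next lemma, for use in Appendix A.3.

**Lemma A.7.** *Let $\Phi$ be Hermitian-matrix-valued on $\mathcal X_n$, with $n=2^L$. Draw the same number of independent uniform points in each cube of level $j$, with $N$ points in total. Let $\nu$ be their empirical measure. There is a Hermitian function $G$ with*
$$\mathbf E\,d_\Phi(\nu,\lambda)=\mathbb E\operatorname{Tr}G\Phi,\qquad\mathbb E_jG=0,\qquad\|G(x)\|_\infty\le2,\qquad\mathbb EG^2\le I/N.$$

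*Proof.* Call the points $X_1,\dots,X_N$. Let $U$ be the sign of
$$\int\Phi\,d(\nu-\lambda)=\frac1N\sum_a(\Phi-\mathbb E_j\Phi)(X_a).$$
Put $G(x)=\mathbf E[U\mid X_a=x]-\mathbf EU$, where $X_a$ is any point drawn in the cube of $x$. By symmetry, the choice of $a$ does not matter. The first three properties follow by conditioning.

For a vector $\xi$, the variables $G(X_a)\xi$ are projections of $U\xi$ onto mutually orthogonal subspaces. Bessel's inequality gives $N\,\mathbb E|G\xi|^2\le|\xi|^2$. ∎

**Proof of Theorem 4.1(i).** First work on $\mathcal X_n$, and subtract the mean of $\Phi$. Take $G$ from Lemma A.7 with $j=0$. Let $P_y$ be the spectral projection of $|G|$ on $(y,\infty)$. Then $G=\int_0^2\operatorname{sign}(G)P_y\,dy$ and $\mathbb EP_y\le I/(Ny^2)$. Writing $K(t)=K(\Phi;t,t)$, we obtain
$$R_N(\Phi)\le\int_0^2K\big(1/(Ny^2)\big)\,dy.$$
The function $z\mapsto z^{1/d-1}K(1/(zy^2))$ is nonincreasing. Its sum over the positive integers is therefore at most twice its integral over $[\frac12,\infty)$. By Theorem 4.2, and by the bound $K(t)\le dV$ for $t\geq1$,
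$$\sum_NN^{\frac1d-1}K\Big(\frac1{Ny^2}\Big)\le2y^{-2/d}\int_0^{2/y^2}K(t)t^{-1/d}\frac{dt}t\lesssim y^{-2/d}\Big(1+\log_+\frac2{y^2}\Big)dV.$$
The factor depending on $y$ is integrable on $(0,2)$, uniformly in $d\ge3$. Hence
$$\sum_{N\ge1}N^{\frac1d-1}R_N(\Phi)\lesssim dV. \tag{12}$$
Compressing by increasing finite-rank projections extends (12) to trace-class features.

For $\Phi$ on the cube, apply (12) to $x\mapsto\Phi(x/n)$, for which $V\le\operatorname{Lip}(\Phi)$. As $n\to\infty$, each $R_N$ converges to $R_N(\Phi)$. Fatou's lemma concludes the proof. ∎

**Proof of Theorem 4.1(ii).** Fix $M\ge1$ and let $J=\lceil\log_2(6M)\rceil$. Write $J=\sum_{i=1}^d j_i$ with each $j_i$ equal to $\lfloor J/d\rfloor$ or $\lceil J/d\rceil$. Divide the $i$-th coordinate into $d2^{j_i}$ equal intervals, which divides the cube into equal cells.

Let $\pi(x)$ be the law of the cell containing $x+Z$ modulo $1$, where $Z$ is uniform on $\prod_i[0,2^{-j_i}]$. It has three properties.

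- The average $\int\pi\,d\lambda$ is uniform on the cells.
- Each $\pi(x)$ is supported on a fraction at most $(1+1/d)^d2^{-J}\le1/(2M)$ of the cells.
- In direction $i$, the map $\pi$ is Lipschitz into $\ell_1$ with constant at most $4(2^{j_i}-1)$.

By the first two, any average of at most $M$ vectors $\pi(x)$ is at $\ell_1$ distance at least $1$ from the uniform law.

Let $\Phi_M$ be the direct sum of the matrices $\frac1d\operatorname{diag}\pi$ over the $d$ cyclic permutations of $(j_i)$. Then $R_N(\Phi_M)\ge1$ for $N\le M$, and
$$\operatorname{Lip}(\Phi_M)\le\frac4d\sum_i(2^{j_i}-1)\lesssim\frac1d\sum_{N\le M}N^{\frac1d-1}.$$
To check the last step, suppose first that $M\le2^d$. Then all $j_i\le2$, the middle expression is at most $8J/d$, and $J\lesssim\sum_{N\le M}1/N$. If $M>2^d$, the middle expression is at most $8(12M)^{1/d}$, while the sum on the right is at least $dM^{1/d}/2$.

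The hypothesis forces $\rho_N\to0$. Hence $\Phi=\bigoplus_M(\rho_M-\rho_{M+1})\Phi_M$ has trace $\rho_1$ and satisfies $R_N(\Phi)\ge\rho_N$. Exchanging the sums over $M$ and $N$ gives the bound on $\operatorname{Lip}(\Phi)$. ∎

**Lemma A.8.** *Let $\nu$ be supported on at most $N$ points. On the cube, $W(\nu,\lambda)\ge dN^{-1/d}/100$. On $\mathcal X_n$, if $N\le(n/\sqrt2)^d$, then $W(\nu,\lambda)\ge dnN^{-1/d}/100$.*

*Proof.* Let $f(x)$ be the $\ell_1$ distance from $x$ to the support of $\nu$, so that $W(\nu,\lambda)\ge\int f\,d\lambda$. On the grid, put $\tau=20N^{1/d}/n$. Jensen's inequality gives
$$e^{-\tau\mathbb Ef}\le\mathbb Ee^{-\tau f}\le Nn^{-d}(1+2/\tau)^d\le(2^{-1/2}+0.1)^d\le e^{-d/5}.$$
On the cube, take $\tau=20N^{1/d}$ and use $\int e^{-\tau f}d\lambda\le N(2/\tau)^d$. ∎

### A.3 Discriminative properties (proofs of section 3)

We have $W^{(p)}\le W\le d^{1-1/p}W^{(p)}$, so it suffices to prove the lower bounds for $p=1$. By restricting to a subgrid, we may also assume in those proofs that $n=2^L$. Suppose that $(\ell/\Delta)W\le d_\Phi\le\ell W$.

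**Lower bound in (ii).** Here $V\le n\ell$. By (12) and Lemma A.8,
$$\frac{\ell dn}{100\Delta}\sum_{N\le(n/\sqrt2)^d}\frac1N\lesssim dn\ell .$$
Hence $\Delta\gtrsim d\log n$.

Now let $F$ be any bi-Lipschitz map from the probability measures into the trace class. The trace class is a separable dual space, so it has the Radon–Nikodym property. Thus $F$ is differentiable at some interior point of the simplex (Benyamini and Lindenstrauss, 2000, Chapter 6). Its derivative is a linear map on measures of total mass zero, with the same bi-Lipschitz bounds. Composing it with the isometry
$$A\mapsto\frac12\begin{pmatrix}0&A\\A^*&0\end{pmatrix}$$
gives a trace distance, to which the bound above applies.

**Lower bound in (i).** By (ii), we may assume $n\ge4$. The values of $\Phi=\varphi\varphi^*$ are rank-one projections on a finite-dimensional space.

Apply Lemma A.7 with $j=L-2$ and $2^d$ points per cube, so that $N=(n/2)^d$. For $0\le s\le j$,
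$$\mathbb E_{j-s}G^2\le2^{d(j-s)}I/N=2^{-d(s+1)}I. \tag{13}$$
We have $\|\Phi-\mathbb E^i_l\Phi\|_{L^2}\le n2^{-l}\ell$. The Efron–Stein inequality then gives $\|\Phi-\mathbb E_l\Phi\|_{L^2}\le\sqrt d\,n2^{-l}\ell$.

Write $\Phi=\bar\Phi+S$ with $\bar\Phi=\mathbb E_j\Phi$, so that $\|S\|_{L^2}\le4\sqrt d\,\ell$. Expand $\bar\Phi$ into $\mathbb E\Phi$ and the differences $\mathbb E_{j-s}\Phi-\mathbb E_{j-s-1}\Phi$. By (13) and $d\ge3$,
$$\|G\bar\Phi\|_{L^2}\le2^{-d(j+1)/2}+\sum_{s=0}^{j-1}2^{-d(s+1)/2}\,2^{s+3}\sqrt d\,\ell\lesssim2^{-d/2}\big(n^{-1/2}+\sqrt d\,\ell\big).$$
Next split $S=S_0+S_1$ by Lemma A.3 with $\theta=1/64$. Using (13) with $s=0$,
$$\|S_1\|_{L^2}\lesssim\ell,\qquad\|GS_0\|_{L^2}\le(e^{1/4}/2)^{d/2}\|S\|_{L^2}.$$
Since $\Phi^2=\Phi$, we have $\operatorname{Tr}G\Phi=\operatorname{Tr}\Phi G\Phi$. Since $\mathbb E_jG=0$, we have $\mathbb E\operatorname{Tr}\bar\Phi G\bar\Phi=0$. Therefore
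$$\mathbb E\operatorname{Tr}G\Phi\le2\|S\|_{L^2}\|G\bar\Phi\|_{L^2}+3\|S\|_{L^2}\|GS_0\|_{L^2}+2\|S_1\|_{L^2}^2\lesssim\ell(\ell+n^{-1/2}).$$

By Lemma A.8, the left side is at least $\ell d/(50\Delta)$. If $\ell\le n^{-1/2}$, this gives $\Delta\gtrsim d\sqrt n$. If $\ell>n^{-1/2}$, compare the Dirac masses at two opposite corners. As $d_{KT}\le2$, we get $\ell d(n-1)/\Delta\le2$, which gives the same conclusion.

**Upper bounds.** Take $J$ and $\omega_j$ as in (5). Let $g_0=\delta_0$, and let $g_j$ be the density of $\mathcal N(0,4^jI_d)$ for $j\ge1$. Writing $|\cdot|_{\mathrm{var}}$ for the total mass of the variation of a measure, put
$$d_*(\mu,\nu)=\sum_{j=0}^J\omega_j\,|(\mu-\nu)*g_j|_{\mathrm{var}}.$$

Let $f$ be 1-Lipschitz on the grid for $|\cdot|_p$, with $f(0)=0$. Extend it to a 1-Lipschitz function on $\mathbb R^d$ bounded by $d^{1/p}n$. Write $g_{j+1}=g_j*\gamma_j$, where $\gamma_j$ is a centred Gaussian with standard deviation at most $2^{j+1}$ in each coordinate. Then
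$$f=g_J*f+\sum_{j<J}g_j*(f-\gamma_j*f),\qquad\sup|f-\gamma_j*f|\le d^{1/p}2^{j+1}.$$
Kantorovich duality gives
$$W^{(p)}\le8d^{1/p}n\,d_*. \tag{14}$$

For grid points $x,y$, we have $|(\delta_x-\delta_y)*g_j|_{\mathrm{var}}\le2^{1-j}|x-y|_2$. Hence $d_*\le2(J+1)n^{-1}W^{(p)}$, and $d_*$ has distortion at most $16d^{1/p}(J+1)$. The space of measures on the grid is finite-dimensional. So sufficiently fine finite histograms of the smoothed measures approximate $d_*$ within a factor $2$. They define a diagonal trace distance, which proves the upper bound in (ii).

For (i), the kernel (5) has the feature map
$$\varphi(x)=\Big(\sqrt{\omega_0}\,e_x,\ \big(\sqrt{\omega_j\,g_j(\cdot-x)}\big)_{1\le j\le J}\Big)\in\ell_2(\mathcal X_n)\oplus L_2(\mathbb R^d)^J.$$
Test against the operator that multiplies the $j$-th component by the sign of $(\mu-\nu)*g_j$. This shows that $d_{KT}\ge d_*$.

In the other direction, $1-k(x,y)\le\sum_j\omega_j4^{-j}|x-y|_2^2\le2|x-y|_2^2/n$. Consequently
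$$d_{KT}(\delta_x,\delta_y)=2\sqrt{1-k(x,y)^2}\le4|x-y|_2/\sqrt n .$$
Thus $d_{KT}\le4W^{(p)}/\sqrt n$. Together with (14), this bounds the distortion by $32d^{1/p}\sqrt n$. ∎
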